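# Gordon's Inequality for Matrix Variables: Finite-Sample Error, Hidden Layers and Projection Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gaussian min-max problems whose variables are matrices with $k$ columns, as in learning models with $k$ outputs or $k$ hidden units. For an $n\times d$ Gaussian matrix, real or complex, we prove Gordon's comparison inequality with an additive error $O(k\log(n+d+k))$, both in expectation and for tail probabilities. No convexity is assumed, and $k$ may grow with $n$ and $d$. An error of order $k$ is unavoidable, so the cost of matrix variables is determined up to one logarithm. To our knowledge, only an asymptotic version was previously known without convexity. We deduce a generalization bound with leading constant one for networks with untied first-layer weights, and a sharp matrix-valued outer bound for projection pursuit. The proof rests on a version of Slepian's lemma that tolerates violating pairs, provided that no large set is pairwise violating.

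## 1 Introduction

Gordon's inequality (Gordon 1985, 1988) bounds an optimization problem involving a Gaussian matrix by a simpler one involving two Gaussian vectors. For convex problems the comparison can be reversed, which gives precise asymptotics for many estimators (Thrampoulidis et al. 2015). The original direction needs no convexity and holds at every sample size. It can therefore control the worst predictor in an arbitrary class, and it underlies generalization bounds with sharp constants (Koehler et al. 2021; Zhou et al. 2022, 2023).

These arguments require the model to see its input through a single linear form. With several outputs or hidden units the variables become matrices, and the covariance inequality behind Gordon's theorem fails. Thus Zhou et al. (2023) treat networks whose hidden units share one weight vector, and Montanari and Zhou (2022) obtain a sharp Wasserstein bound only for one-dimensional projections. Maleki et al. (2026) list the matrix extension as an open problem, even in the convex case. Recent preprints give a convex matrix theorem [CM26] and an asymptotic inequality without convexity [NC26].

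An asymptotic inequality leaves open how large the error is. This matters for learning, because the complexity of a hypothesis class can be far below $\sqrt n$, and the number of hidden units need not be constant.

We determine the error up to a logarithmic factor. Theorem 1 (Section 3) is a finite-sample comparison for arbitrary Lipschitz functions of a learned $k$-dimensional projection. It implies that Gordon's inequality holds for matrix variables with error $O(k\log(n+d+k))$, and we give an example with error $\Omega(k)$ (Section 4). Sections 5 and 6 apply it to neural networks and to projection pursuit. Section 7 outlines the argument, and the appendices contain complete proofs.

## 2 Problem Formulation

**Notation.** Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. Matrices over $\mathbb F$ carry the real inner product $\langle A,B\rangle=\operatorname{Re}\operatorname{Tr}(A^*B)$, and "standard Gaussian" refers to this inner product. The Frobenius, operator and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_{op}$ and $\|\cdot\|_{nuc}$. We write $|A|=(A^*A)^{1/2}$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

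**Gaussian model.** Throughout,
$$Z\in\mathbb F^{n\times d},\qquad G\in\mathbb F^{n\times k},\qquad H\in\mathbb F^{k\times d}$$
are independent standard Gaussian matrices. For each $t$ in a nonempty set $\mathcal T$, we are given $W_t\in\mathbb F^{d\times k}$ with $\|W_t\|_{op}\le1$ and a nonempty set $\mathcal U_t\subset\{U\in\mathbb F^{n\times k}:\|U\|_F\le1\}$. For a bounded function $\psi$, the primary and auxiliary problems are
$$\Phi=\sup_{t}\inf_{U\in\mathcal U_t}\ \langle U,ZW_t\rangle+\psi(t,U),\tag{1}$$
$$\phi_0=\sup_{t}\inf_{U\in\mathcal U_t}\ \langle U,G|W_t|\rangle+\langle |U|,HW_t\rangle+\psi(t,U).\tag{2}$$

**The question.** For $\mathbb F=\mathbb R$ and $k=1$, Gordon's theorem gives $\mathbb E\Phi\le\mathbb E\phi_0$ and a comparison of upper tails with a factor of $2$. Its proof uses the nonnegativity of
$$\big\langle\, |W||W'|-W^*W',\ |U||U'|-U^*U'\,\big\rangle.\tag{3}$$
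For $k\ge2$ this quantity can be negative. That remains true when $|W|=|W'|$ and $|U|=|U'|$, because the two factors have skew-symmetric parts.

Some restriction on $\mathcal U_t$ is needed for (2) to be the right auxiliary problem.

*Example.* Take $\mathbb F=\mathbb R$, $n=1$, $k=2$ and $\psi=0$. Let $W$ range over the Frobenius unit ball, and let $U$ range over two unit row vectors at angle $60^\circ$. Then $\Phi=\frac{\sqrt3}2\|Z\|_F$. The average of the two matrices $|U|$ has squared Frobenius norm $5/8$. Bounding the minimum by the average gives $\mathbb E\phi_0\le\sqrt{5d/8}+\sqrt2$, so the gap is of order $\sqrt d$.

We say that the problem has *fixed dual Gram matrices* if $U^*U$ is constant on each $\mathcal U_t$. The constant may depend on $t$, and the $W_t$ remain arbitrary. For such problems we ask for the smallest $\mathcal E(n,d,k)$ such that always
$$\mathbb E\Phi\le\mathbb E\phi_0+\mathcal E(n,d,k).\tag{$\star$}$$
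We also ask what should replace (2) when the sets $\mathcal U_t$ are unrestricted.

## 3 Generic Comparison Guarantee

We use the following shorthand for a comparison of both means and tails.

**Definition 1.** For integrable random variables $X,Y$ and a number $N$, write $X\preccurlyeq_N Y$ if $\mathbb EX\le\mathbb EY$ and
$$\Pr(X>z)\le2\Pr(Y>z)+e^{-N}\qquad\text{for all }z\in\mathbb R.$$

**Theorem 1 (Main comparison).** *Let $\|W_t\|_{op}\le1$, and let $f_t:\mathbb F^{n\times k}\to\mathbb R$ be $1$-Lipschitz in the Frobenius norm, with $\sup_tf_t(0)<\infty$. Define*
$$\Phi=\sup_tf_t(ZW_t),\qquad \phi=\sup_t\ \sup_{O\in\mathbb F^{n\times k},\ \|O\|_{op}\le1}f_t\big(G|W_t|+OHW_t\big).$$
*Then for every $N\ge n+d+k$,*
$$\Phi\ \preccurlyeq_N\ \phi+Ck\log N.$$

For a fixed $W$, the matrices $ZW$ and $G|W|$ have the same law. The term $OHW$ describes what can be gained by choosing $W$ after seeing $Z$. It ranges over all perturbations $E$ with
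$$E^*E\preceq(HW)^*(HW).$$
This is a matrix inequality, so it limits the perturbation in each of the $k$ directions separately. The $k\times k$ matrix $HW$ plays the role of the Gaussian width.

Nothing is assumed about how $f_t$ and $W_t$ depend on $t$. Hard constraints, such as interpolation, are covered by taking $f_t$ to be minus the distance to a set. If $\|W_t\|_{op}\le a$ and the $f_t$ are $b$-Lipschitz, the error is multiplied by $ab$.

## 4 Application: Min-Max Problems

Apply Theorem 1 to $f_t(V)=\inf_{U\in\mathcal U_t}\langle U,V\rangle+\psi(t,U)$. Since $\langle U,OHW\rangle\le\|HW|U|\|_{nuc}$, we obtain an auxiliary problem that is valid with no restriction on the sets.

**Corollary 1 (Arbitrary sets).** *Let $\Phi$ be as in (1), and let*
$$\phi_+=\sup_t\inf_{U\in\mathcal U_t}\ \langle U,G|W_t|\rangle+\big\|HW_t|U|\big\|_{nuc}+\psi(t,U).$$
*Then $\Phi\preccurlyeq_N\phi_++Ck\log N$ for every $N\ge n+d+k$.*

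With fixed dual Gram matrices, the nuclear norm can be replaced by the linear term in (2).

**Theorem 2 (Gordon's inequality for matrices).** *If (1) has fixed dual Gram matrices, then for every $N\ge n+d+k$,*
$$\Phi\ \preccurlyeq_N\ \phi_0+Ck\log N.$$

**Theorem 3 (Lower bound).** *For all $n,d\ge k\ge2$, there is a problem with fixed dual Gram matrices for which $\mathbb E\Phi\ge\mathbb E\phi_0+ck$.*

**Size of the error.** For $n,d\ge k\ge2$, these theorems answer $(\star)$:
$$ck\ \le\ \mathcal E(n,d,k)\ \le\ Ck\log(n+d).$$
For comparison, the maximum of $\langle U,ZW\rangle$ over all admissible $U$ and $W$ is of order $\sqrt{k(n+d)}$. The error is of smaller order whenever $k=o\big((n+d)/\log^2(n+d)\big)$. For bounded $k$, it is within a logarithm of the $O(1)$ bound on the fluctuations of $\Phi$.

Taking $\mathcal U_t=\{U:U^*U=I/k\}$ and $\psi=0$ extends Gordon's (1988) bound on restricted singular values.

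**Corollary 2.** *Let $n\ge k$, and let $\mathcal K$ be any nonempty set of $d\times k$ matrices with orthonormal columns. Then*
$$\mathbb E\inf_{W\in\mathcal K}\|ZW\|_{nuc}\ \ge\ \mathbb E\|G\|_{nuc}-\mathbb E\sup_{W\in\mathcal K}\operatorname{Re}\operatorname{Tr}(HW)-Ck^{3/2}\log(n+d).$$

For $\mathbb F=\mathbb C$ and $k=1$, this covers every subset of the complex sphere with error $O(\log(n+d))$.

**Relationship to [CM26] and [NC26].** The first of these works gives a matrix min-max theorem for convex problems, formulated as a min-max-min-max problem. The second studies non-convex problems through nested Gibbs measures and obtains an asymptotic inequality. It is the closest earlier result. Theorem 2 has an explicit error that is uniform in $n,d,k$ and nearly optimal, and it transfers bounds on exponentially small probabilities. Our proofs use neither work.

**Relationship to Panchenko (2018).** In vector spin glasses, a small perturbation of the Hamiltonian makes overlap matrices asymptotically symmetric. This explains qualitatively why the skew-symmetric parts in (3) should be harmless for fixed $k$. We use no such perturbation, and control those parts by a deterministic counting argument.

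## 5 Application: Networks with $k$ Hidden Units

Let $\mathbb F=\mathbb R$, and let $(x_i,y_i)_{i\le n}$ be independent copies of $(x,y)$. Assume that $x=x^\parallel+x^\perp$, where $x^\perp\sim N(0,\Sigma)$ is independent of $(x^\parallel,y)$ and $\Sigma\neq0$. Gaussian multi-index models have this form with a low-dimensional $x^\parallel$. Fix any norm $\|\cdot\|$ on $\mathbb R^d$, with dual norm $\|\cdot\|_*$. As in Koehler et al. (2021), define the effective rank
$$r=\left(\frac{\mathbb E\|x^\perp\|_*}{\sup_{\|w\|\le1}\|\Sigma^{1/2}w\|_2}\right)^2.$$

Let $\Theta$ be a class of models, taken countable to avoid measurability questions. A model $\theta$ has a first layer $W_\theta=(w_1,\dots,w_k)$ and a loss $\ell_\theta(W_\theta^\top x,y)\ge0$. Its population loss $L(\theta)$ is assumed finite, and its empirical loss is $\hat L(\theta)$. Suppose that there are numbers $a_j=a_j(\theta)>0$ with
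$$\Big|\sqrt{\ell_\theta(z,y)}-\sqrt{\ell_\theta(z',y)}\Big|\le\sum_{j=1}^ka_j|z_j-z_j'|,\qquad \sum_{j=1}^ka_j\|w_j\|\le B,\tag{4}$$
where $B>0$ is fixed. For a network of any depth with $1$-Lipschitz activations and square loss, $a_j$ can be taken as the sum, over paths from unit $j$ to the output, of the absolute product of weights. Then $B$ bounds a path norm.

We also need uniform convergence for the same models on low-dimensional inputs. Let $g_i\sim N(0,I_k)$ be independent of each other and of the data. Assume that with probability at least $1-\delta$,
$$\frac1n\sum_{i=1}^n\ell_\theta\big(W_\theta^\top x_i^\parallel+M^\top g_i,\,y_i\big)\ge(1-\epsilon)L(\theta)\tag{5}$$
for all $\theta$ and all $M\in\mathbb R^{k\times k}$ with $M^\top M=W_\theta^\top\Sigma W_\theta$. The left side has mean $L(\theta)$. If $x^\parallel$ lies in a $q$-dimensional subspace, (5) concerns networks with only $q+k$ inputs. Conditions of this kind follow from VC bounds and a moment assumption, as in Zhou et al. (2022, 2023).

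**Theorem 4 (Generalization with untied weights).** *Assume (4) and (5) with $\epsilon,\delta\in(0,1)$, and put $N=n+d+k+\log(1/\delta)$. With probability at least $1-5\delta$, every $\theta\in\Theta$ satisfies*
$$\sqrt{(1-\epsilon)L(\theta)}\ \le\ \sqrt{\hat L(\theta)}+(1+\gamma)\frac{B\,\mathbb E\|x^\perp\|_*}{\sqrt n},\qquad \gamma=C\,\frac{k\log N+\sqrt{\log(1/\delta)}}{\sqrt r}.$$

For the Euclidean norm, if $\epsilon,\gamma\to0$, every interpolating network in the class has $L(\theta)\le(1+o(1))B^2\operatorname{Tr}(\Sigma)/n$.

**Relationship to previous works.** Koehler et al. (2021) prove this bound for linear interpolators, and Zhou et al. (2023) prove an analogue for networks with one shared first-layer vector. The size of the comparison error is important here. An error known only to be $o(\sqrt n)$ would give $\gamma\to0$ only when $r\gtrsim n$. For fixed $\delta$, Theorem 4 needs just $r\gg k^2\log^2N$.

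## 6 Application: Projection Pursuit

Let $\mathbb F=\mathbb R$ and $d\ge k$. For $W^\top W=I_k$, let $\hat P_W$ be the empirical law of the rows of $ZW$. Write $\gamma_k=N(0,I_k)$, and let $\hat\gamma_k$ be the empirical law of $n$ independent samples from $\gamma_k$. Let $\mathsf W_2$ be the quadratic Wasserstein distance.

Define $\mathcal B_b$ as the set of laws of random vectors $v\in\mathbb R^k$ that can be coupled with $g\sim\gamma_k$ so that
$$\mathbb E(v-g)(v-g)^\top\preceq b^2I_k.$$

For fixed $k$ and $n/d\to\alpha\in(0,\infty)$, let $\mathscr F_{k,\alpha}$ be the set of deterministic laws that arise as weak limits in probability of $\hat P_W$, where $W$ may depend on $Z$.

**Theorem 5 (Outer bound).** *Let $\delta\in(0,1)$, $u=\sqrt{2\log(1/\delta)}$, $b=(\sqrt d+\sqrt k+u)/\sqrt n$ and $N=n+d+k+\log(1/\delta)$. With probability at least $1-5\delta$,*
$$\sup_{W^\top W=I_k}\ \inf_{P\in\mathcal B_b}\mathsf W_2(\hat P_W,P)\ \le\ \mathbb E\,\mathsf W_2(\hat\gamma_k,\gamma_k)+\frac{u+Ck\log N}{\sqrt n}.$$
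*Consequently $\mathscr F_{k,\alpha}\subset\mathcal B_{1/\sqrt\alpha}$ for every $k$.*

**Relationship to Montanari and Zhou (2022).** They prove this inclusion for $k=1$. For general $k$, they show that every law in $\mathscr F_{k,\alpha}$ is within Wasserstein distance $C\sqrt{k/\alpha}$ of $\gamma_k$, and that some such law is at distance $\sqrt{k/\alpha}$. Theorem 5 provides one coupling that obeys the one-dimensional bound in all directions at once. Taking traces gives $C=1$, and their example shows that $1/\sqrt\alpha$ cannot be decreased.

## 7 Proof Sketches

The probabilistic part of the argument is easiest to see for a maximum of Gaussian variables.

**Proposition 1 (Slepian's lemma with violations).** *Let $X,Y$ be centered Gaussian vectors on a finite index set, with $\mathbb EX_t^2=\mathbb EY_t^2\le1$. Call a pair $\{t,u\}$ violating if $\mathbb EX_tX_u<\mathbb EY_tY_u$. If every set of pairwise violating indices has at most $\nu$ elements, then*
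$$\mathbb E\max_tX_t\le\mathbb E\max_tY_t+\frac\pi2\sqrt{2\log\nu}.$$

The classical comparison is the case $\nu=1$. The error bound of Chatterjee (2005) depends on the largest violation and on the number of indices. The bound above depends on neither.

**Proof sketch of Proposition 1.** Interpolate between the two processes, writing them as functions of one Gaussian vector $g$. Up to sign, the derivative of the expected maximum is $\mathbb E\langle g,\xi_{t^*}\rangle$, where $t^*$ is the maximizer and $\xi_t$ is an explicit vector.

Shifting $g$ by $\lambda\xi_t$ leaves the value at $t$ unchanged, and lowers the value at $u$ only if $\{t,u\}$ is violating. Hence the indices that are strict winners after their own shifts are pairwise violating, and there are at most $\nu$ of them. By a change of measure and Jensen's inequality, their expected number is at least $\exp(\lambda\mathbb E\langle g,\xi_{t^*}\rangle-\lambda^2/2)$. Comparing the two counts bounds the derivative.

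**Proof sketch of Theorem 1.** We interpolate a smoothed version of $(A,B)\mapsto\max_Of_t(A+OB)$. The maximization over $O$ forces the two partial gradients to have the same Gram matrix. The effect of a shift is then an expression like (3), minus a second-order term.

The main geometric step shows that a pairwise violating family has at most $\exp(Ck^2\log^2N)$ members. In such a family, the average of the primal matrices or of the dual matrices must be large. Projecting out these averages reduces a potential by a constant factor, and costs a factor $\exp(Ck^2\log N)$ in the size of the family. After $O(\log N)$ rounds the potential is too small to allow a violation. The resulting error is $\sqrt{\log\nu}=O(k\log N)$.

## 8 Discussion

We have shown that Gordon's inequality extends to matrix variables at finite sample size and without convexity, with an error that is linear in the number of columns up to a logarithm. We do not know whether the logarithm can be removed. The lower bound concerns the auxiliary problem (2), so the larger auxiliary problem in Theorem 1 might allow a smaller error. The proof uses Gaussianity through an exact change of measure, and other designs would need a further argument.

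# Appendices

Appendix A collects standard facts. Appendices B and C contain the probabilistic and geometric lemmas, and Appendix D combines them to prove Theorem 1. Appendices E and F prove the remaining theorems.

## A Preliminaries

**Gaussian concentration** (see Ledoux 2001). Let $X$ be an $a$-Lipschitz function of a standard Gaussian vector, and let $u\ge0$. Then $\Pr(X>\mathbb EX+au)\le e^{-u^2/2}$. The maximum of $M$ variables with the law of $X$ has mean at most $\mathbb EX+a\sqrt{2\log M}$. Gaussian isoperimetry also gives
$$\Pr(X>z+au)\le e^{-u^2/2}\Pr(X>z)\qquad\text{whenever }\Pr(X>z)\le\tfrac12.\tag{6}$$

**Chevet's inequality** (Gordon 1985). For real $H$, a bounded set $K\subset\mathbb R^d$ symmetric about the origin, and $h\sim N(0,I_d)$,
$$\mathbb E\sup_{v\in K}\|Hv\|_2\le\mathbb E\sup_{v\in K}\langle h,v\rangle+\sqrt k\,\sup_{v\in K}\|v\|_2.\tag{7}$$

**Matrices and nets.** Araki and Yamagami (1981) show that $\big\||A|-|B|\big\|_F\le\sqrt2\|A-B\|_F$. An $\varepsilon$-separated subset of a ball of radius $a$ in $\mathbb R^m$ has at most $(1+2a/\varepsilon)^m$ points.

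We also use a weighted form of the Caro–Wei bound, which appears in Mannor and Shamir (2011).

**Lemma 1.** *Suppose that a finite graph has no independent set with more than $\nu$ vertices. Let $\mathcal N[t]$ consist of $t$ and its neighbors. For positive weights $p_t$,*
$$\sum_t\frac{p_t}{\sum_{u\in\mathcal N[t]}p_u}\le\nu.$$

*Proof.* Give the vertices independent exponential clocks with rates $p_t$. The vertices that ring before all their neighbors form an independent set, and the left side is its expected size. ∎

## B Comparison with Violating Pairs

For functions $F_t$ indexed by a finite set and for $\beta>0$, define the soft maximum and its weights by
$$\Lambda=\frac1\beta\log\sum_te^{\beta F_t},\qquad p_t=e^{\beta(F_t-\Lambda)}.$$

**Lemma 2.** *Let $g$ be standard Gaussian in a Euclidean space, and let $\lambda,\sigma>0$ and $\eta,\mu\ge0$. Assume the following.*

1. *For each $t$, a $\sigma$-Lipschitz function $F_t(g)$ and a measurable vector $\xi_t(g)$ depend only on the projection of $g$ onto a subspace $E_t$. Moreover $\xi_t(g)\perp E_t$ and $\|\xi_t(g)\|_2\le\sigma$.*
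2. *For almost every $g$ there is a graph on the indices, with independence number at most $\nu$, such that $F_u(g+\lambda\xi_t(g))\ge F_u(g)-\lambda\eta$ whenever $t$ and $u$ are adjacent.*
3. *A bounded continuous function $\omega>0$ satisfies $\omega(x+y)\le e^{\beta y}\omega(x)$ and $\omega(x-y)\le e^{\mu y}\omega(x)$ for all $x$ and all $y\ge0$.*

*Then*
$$\mathbb E\Big[\omega(\Lambda)\sum_tp_t\langle g,\xi_t\rangle\Big]\le\Big(\frac{\lambda\sigma^2}2+\mu\sigma^2+\beta\eta+\frac{\log\nu}\lambda\Big)\,\mathbb E\,\omega(\Lambda).$$

*Proof.* Let $b_t=\Lambda(g+\lambda\xi_t)-\Lambda(g)$, so that $|b_t|\le\lambda\sigma^2$. The shift does not change $F_t$, and hence $p_t(g+\lambda\xi_t)=p_t(g)e^{-\beta b_t}$.

Conditionally on the projection of $g$ onto $E_t$, the vector $\xi_t$ is a constant element of $E_t^\perp$. The Gaussian translation formula on $E_t^\perp$ gives
$$\mathbb E\Big[\omega(\Lambda)\,p_t\,e^{\lambda\langle g,\xi_t\rangle-\lambda^2\|\xi_t\|_2^2/2}\Big]=\mathbb E\Big[\omega(\Lambda+b_t)\,p_t\,e^{-\beta b_t}\Big].\tag{8}$$

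Put $q_t=\sum_{u\in\mathcal N[t]}p_u\le1$. By the second assumption,
$$e^{\beta b_t}=\sum_up_u\,e^{\beta(F_u(g+\lambda\xi_t)-F_u(g))}\ge e^{-\beta\lambda\eta}q_t.$$
If $b_t<0$, it follows that
$$\omega(\Lambda+b_t)\,p_t\,e^{-\beta b_t}\le e^{\mu\lambda\sigma^2+\beta\lambda\eta}\,\omega(\Lambda)\,\frac{p_t}{q_t}.$$
If $b_t\ge0$, the left side is at most $\omega(\Lambda)p_t$, so the same bound holds. Sum (8) over $t$ and apply Lemma 1 at each $g$:
$$\mathbb E\Big[\omega(\Lambda)\sum_tp_t\,e^{\lambda\langle g,\xi_t\rangle-\lambda^2\sigma^2/2}\Big]\le\nu\,e^{\mu\lambda\sigma^2+\beta\lambda\eta}\,\mathbb E\,\omega(\Lambda).$$
The weights $\omega(\Lambda)p_t/\mathbb E\,\omega(\Lambda)$ define a probability measure on pairs $(g,t)$. Jensen's inequality for this measure proves the claim. ∎

**Proof of Proposition 1.** Write $X_t=\langle g_1,x_t\rangle$ and $Y_t=\langle g_2,y_t\rangle$, with $g=(g_1,g_2)$ standard Gaussian. For $\theta\in[0,\pi/2]$, set
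$$F_t=X_t\cos\theta+Y_t\sin\theta,\qquad \xi_t=(x_t\sin\theta,\,-y_t\cos\theta).$$
Shifting by $\lambda\xi_t$ changes $F_u$ by $\lambda\sin\theta\cos\theta\,(\mathbb EX_tX_u-\mathbb EY_tY_u)$, which vanishes for $u=t$. Join all non-violating pairs by edges. Lemma 2 with $\omega=\sigma=1$ and $\eta=\mu=0$ gives
$$-\frac{d}{d\theta}\mathbb E\Lambda=\mathbb E\sum_tp_t\langle g,\xi_t\rangle\le\frac\lambda2+\frac{\log\nu}\lambda.$$
Optimize $\lambda$, integrate over $\theta$, and let $\beta\to\infty$. ∎

## C Pairwise Violating Families Are Small

**Lemma 3.** *Let $0<\delta\le1/2$. Consider a finite family $(x_i,y_i)_{i\in I}$ with $x_i\in\mathbb F^{d\times k}$, $y_i\in\mathbb F^{n\times k}$, $\|x_i\|_{op}\le1$ and $\|y_i\|_F\le1$. Define*
$$D(i,j)=\big\langle x_i^*(x_i-x_j),\ y_i^*(y_i-y_j)\big\rangle-\frac1{32}\big\|(y_i-y_j)(x_i-x_j)^*\big\|_F^2.$$
*If $\min\{D(i,j),D(j,i)\}<-\delta$ for all $i\ne j$, then $\log|I|\le Ck^2\log^2(2k/\delta)$.*

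*Proof.* Let $J=\lceil10\log(9/\delta)\rceil$ and $\zeta=c_0\delta/(kJ)$, where $c_0$ is a small absolute constant. The constants in the terms $O(k\zeta)$ below are absolute and do not depend on $c_0$.

Partition the Frobenius ball of radius $\sqrt k$ in $\mathbb F^{k\times k}$ into $M\le(C\sqrt k/\zeta)^{2k^2}$ cells of diameter at most $\zeta$. To *pin* a statistic with values in this ball means to keep only the indices in its most populated cell. This retains at least a fraction $1/M$ of the family.

First pin $x_i^*x_i$ and $y_i^*y_i$. Taking adjoints in the first term of $D$ shows that now $D(i,j)=D(j,i)+O(k\zeta)$. Thus $D(i,j)\le-\delta+O(k\zeta)$ for all $i\ne j$.

We perform at most $J$ rounds, stopping if only one index remains. Each round projects the matrices, passes to a subfamily with pinned Gram matrices, and changes $D$ by $O(k\zeta)$. Projections preserve the norm bounds. For small $c_0$, we therefore have throughout
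$$D(i,j)\le-\delta/2\qquad(i\ne j).\tag{9}$$

*The potential.* Suppose that at least two indices remain. Let $Q=x_{i_0}^*x_{i_0}$ and $R=y_{i_0}^*y_{i_0}$ for any remaining index $i_0$, and put $v=\langle Q,R\rangle$. For all $i,j$, each of
$$\|x_iR^{1/2}\|_F^2,\qquad\|y_iQ^{1/2}\|_F^2,\qquad\|y_ix_j^*\|_F^2$$
equals $v+O(k\zeta)$. In particular, $\|(y_i-y_j)(x_i-x_j)^*\|_F^2\le16v+O(k\zeta)$. Expanding the first term of $D$ gives, for all $i,j$,
$$D(i,j)\ge\frac v2-\langle x_iR^{1/2},x_jR^{1/2}\rangle-\langle y_iQ^{1/2},y_jQ^{1/2}\rangle+\langle y_ix_i^*,y_jx_j^*\rangle-O(k\zeta).\tag{10}$$
By Cauchy–Schwarz, the right side is at least $-5v/2-O(k\zeta)$. Together with (9), this yields
$$v\ge\delta/8.\tag{11}$$

*One round.* Let $\bar x,\bar y$ be the averages over the current family. Average (10) over independent uniform $i$ and $j$. The left side has nonpositive average, by (9) and $D(i,i)=0$. The last inner product averages to a squared norm. Hence
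$$\langle\bar x^*\bar x,R\rangle+\langle Q,\bar y^*\bar y\rangle\ge v/2-O(k\zeta).\tag{12}$$

Let $P$ and $P'$ be the orthogonal projections onto the column spans of $\bar x$ and $\bar y$. Set
$$x_i'=(I-P)x_i,\qquad y_i'=(I-P')y_i,\qquad v_i'=\langle x_i'^*x_i',\,y_i'^*y_i'\rangle\ge0.$$
Since $x_i'^*x_i'\preceq x_i^*x_i$ and $y_i'^*y_i'\preceq y_i^*y_i$,
$$v_i'\le\tfrac12\langle x_i'^*x_i',y_i^*y_i\rangle+\tfrac12\langle x_i^*x_i,y_i'^*y_i'\rangle=v-\tfrac12\langle x_i^*Px_i,R\rangle-\tfrac12\langle Q,y_i^*P'y_i\rangle+O(k\zeta).$$
The average of $x_i^*Px_i$ is at least $\bar x^*P\bar x=\bar x^*\bar x$ in the semidefinite order, and likewise for $y$. By (11) and (12), the average of $v_i'$ is at most $3v/4+O(k\zeta)\le4v/5$. Markov's inequality shows that at least one ninth of the indices have $v_i'\le9v/10$. Keep those indices.

The ranges of $P$ and $P'$ have dimension at most $k$, so orthonormal coordinates identify $Px_i$ and $P'y_i$ with $k\times k$ matrices. Pin these two statistics, and also pin $x_i'^*x_i'$ and $y_i'^*y_i'$. On the remaining family, $\|P(x_i-x_j)\|_F\le\zeta$, and
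$$x_i-x_j=x_i'-x_j'+P(x_i-x_j),\qquad x_i^*(x_i-x_j)=x_i'^*(x_i'-x_j')+x_i^*P(x_i-x_j).$$
The same holds for $y$. Replacing $(x_i,y_i)$ by $(x_i',y_i')$ therefore changes $D$ by $O(k\zeta)$, as required.

*Conclusion.* A round retains at least a fraction $1/(9M^4)$ of the family, and multiplies the potential by at most $9/10$. Initially $v=\|y_{i_0}x_{i_0}^*\|_F^2\le1$. Since $(9/10)^J\le\delta/9$, inequality (11) shows that at most one index survives $J$ rounds. Thus $|I|\le M^2(9M^4)^J$, which gives the stated bound. ∎

## D Proof of Theorem 1

### D.1 Smoothing

For a $1$-Lipschitz $f$ and $\rho>0$, define on $\mathbb F^{n\times k}\times\mathbb F^{k\times k}$
$$\tilde f(A,B)=\max_{\|O\|_{op}\le1}\ \max_{V\in\mathbb F^{n\times k}}\Big\{f(V)-\frac1{2\rho}\|V-A-OB\|_F^2\Big\}.$$
The maxima are attained. The function $\tilde f$ is $1$-Lipschitz in each argument, and
$$f(A)\le\tilde f(A,B)\le\max_{\|O\|_{op}\le1}f(A+OB)+\frac\rho2.\tag{13}$$

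**Lemma 4.** *Suppose that $B$ is invertible and that $\tilde f$ is differentiable at $(A,B)$, with gradient $(U,S)$. Then $\|U\|_F\le1$ and $S^*S=U^*U$. Moreover, there is $O$ with $\|O\|_{op}\le1$ and $OS=U$ such that, for all $A',B'$,*
$$\tilde f(A+A',B+B')\ge\tilde f(A,B)+\langle U,A'\rangle+\langle S,B'\rangle-\frac1{2\rho}\|A'+OB'\|_F^2.\tag{14}$$

*Proof.* Take a maximizer $(V,O)$, and put $U=(V-A-OB)/\rho$ and $S=O^*U$. Using the same pair $(V,O)$ at $(A+A',B+B')$ gives (14). This identifies $(U,S)$ as the gradient, so $\|U\|_F\le1$.

The first-order condition in $O$ says that $O$ maximizes $\langle UB^*,\cdot\rangle$ over the operator-norm unit ball. Write a singular value decomposition $UB^*=\sum_is_ia_ib_i^*$ with $s_i>0$. The maximum equals $\sum_is_i$, so $\operatorname{Re}(a_i^*Ob_i)=1$ for each $i$. As $O$ is a contraction, $Ob_i=a_i$ and $O^*a_i=b_i$. Therefore $OO^*UB^*=UB^*$. Cancelling $B^*$ gives $OS=U$, and then $S^*S=U^*OS=U^*U$. ∎

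### D.2 Reduction to a finite family

By appending zero rows to the $W_t$, we may assume $d\ge k$. We still have $n,d,k\le N$ and $N\ge3$.

Choose a maximal $1/N$-separated set, in Frobenius norm, among the rank-$k$ matrices of the operator-norm unit ball. It is a $1/N$-net of the whole ball, and the logarithm of its size is at most $CN^3$. Assign each $t$ to a nearest net point. To each net point that is used, attach the supremum of the functions $f_t$ assigned to it. This supremum is finite and $1$-Lipschitz.

Let $\Phi'$ and $\phi'$ be the primary and auxiliary values of this finite family. The Araki–Yamagami inequality gives
$$\Phi\le\Phi'+\mathcal R,\qquad\phi'\le\phi+\mathcal R,\qquad\mathcal R=\frac{\|Z\|_F+\sqrt2\|G\|_F+\|H\|_F}N.\tag{15}$$
Here $\mathbb E\mathcal R\le5$, and $\Pr(\mathcal R>9)\le e^{-2N^2}$ by concentration. From now on, $(W_t,f_t)$ denotes the finite family, and $T_t=|W_t|$ is invertible.

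### D.3 Interpolation and shifts

Set
$$\lambda=k\log N,\qquad\rho=8\lambda,\qquad\beta=N^3,\qquad\delta=N^{-4}.$$
Let $\Gamma\in\mathbb F^{k\times k}$ be a further independent standard Gaussian matrix, and let $g=(Z,G,H,\Gamma)$. Fix $\theta\in[0,\pi/2]$, write $\mathsf c=\cos\theta$ and $\mathsf s=\sin\theta$, and define
$$A_t=\mathsf cZW_t+\mathsf sGT_t,\qquad B_t=\mathsf sHW_t+\mathsf c\Gamma T_t,\qquad F_t=\tilde f_t(A_t,B_t).$$
Each $F_t$ is $\sqrt2$-Lipschitz in $g$.

The pair $(A_t,B_t)$ has a Lebesgue density. By Rademacher's theorem, Lemma 4 applies almost surely for every $t$, and provides $U_t,S_t,O_t$. At values of $(A_t,B_t)$ where it does not apply, set $U_t=S_t=0$. Define
$$\xi_t=\big(\mathsf s\,U_tW_t^*,\ -\mathsf c\,U_tT_t,\ -\mathsf c\,S_tW_t^*,\ \mathsf s\,S_tT_t\big).$$
Then $\|\xi_t\|_2\le\sqrt2$. Almost surely, the chain rule gives
$$\frac{\partial F_t}{\partial\theta}=-\langle g,\xi_t\rangle.\tag{16}$$

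Put $\tau=\lambda\mathsf c\mathsf s\in[0,\lambda/2]$ and $\Delta_{tu}=T_tT_u-W_t^*W_u$. Shifting $g$ by $\lambda\xi_t$ changes $(A_u,B_u)$ by
$$\big(-\tau U_t\Delta_{tu},\ \tau S_t\Delta_{tu}\big).$$
Since $\Delta_{tt}=0$, the vector $\xi_t$ lies in the kernel of the linear map $g\mapsto(A_t,B_t)$. The first assumption of Lemma 2 therefore holds with $\sigma=\sqrt2$, where $E_t$ is the orthogonal complement of that kernel.

By (14) and $\tau/(2\rho)\le1/32$,
$$F_u(g+\lambda\xi_t)-F_u(g)\ge\tau\Big[\langle\Delta_{tu},\,S_t^*S_u-U_t^*U_u\rangle-\frac1{32}\big\|(O_uS_t-U_t)\Delta_{tu}\big\|_F^2\Big].\tag{17}$$

### D.4 The graph

Fix $g$ outside the null set above. Partition the indices into at most $(C\sqrt k/\delta)^{4k^2}$ classes, within each of which $\|T_t-T_u\|_F\le\delta$ and $\|S_t-S_u\|_F\le\delta$. Let $D(t,u)$ be as in Lemma 3, for the family $(W_t,U_t)$.

The relations $T_t^2=W_t^*W_t$, $S_t^*S_t=U_t^*U_t$ and $O_uS_u=U_u$ give
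$$\begin{aligned}
\Delta_{tu}&=W_t^*(W_t-W_u)+T_t(T_u-T_t),\\
S_t^*S_u-U_t^*U_u&=U_t^*(U_t-U_u)+S_t^*(S_u-S_t),\\
\Delta_{tu}&=(W_u-W_t)^*W_u+(T_t-T_u)T_u,\\
O_uS_t-U_t&=(U_u-U_t)+O_u(S_t-S_u).
\end{aligned}$$
Let $t,u$ lie in one class. By the first two identities, the inner product in (17) is within $Ck\delta$ of the first term of $D(t,u)$. By the last two,
$$\|(O_uS_t-U_t)\Delta_{tu}\|_F\le\|(U_t-U_u)(W_t-W_u)^*\|_F+4\delta.$$
Hence the bracket in (17) is at least $D(t,u)-Ck\delta$.

Join $t$ and $u$ if they lie in one class and $\min\{D(t,u),D(u,t)\}\ge-\delta$. Lemma 3 bounds the intersection of an independent set with each class. The second assumption of Lemma 2 thus holds with
$$\eta=Ck\delta,\qquad\log\nu\le Ck^2\log^2N.$$
In particular $\beta\eta\le C$. With $\mu=1$, the factor in the conclusion of Lemma 2 is at most $\kappa:=Ck\log N$, uniformly in $\theta$.

### D.5 Conclusion

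Let $\Lambda_\theta$ be the soft maximum of the $F_t$. Let $\Psi$ be any function whose derivative $\omega$ satisfies the third assumption of Lemma 2 with $\mu=1$. Every translate of $\omega$ satisfies it too. By (16) and Lemma 2,
$$\frac d{d\theta}\mathbb E\,\Psi(\Lambda_\theta+\kappa\theta)=\mathbb E\Big[\omega(\Lambda_\theta+\kappa\theta)\Big(\kappa-\sum_tp_t\langle g,\xi_t\rangle\Big)\Big]\ge0.$$
We may differentiate under the expectation because the derivative exists almost surely at each $\theta$, and the difference quotients are bounded by $(C\|g\|_2+\kappa)\sup\omega$.

By (13) and the bound on the size of the net, $\Lambda_0\ge\Phi'$ and $\Lambda_{\pi/2}\le\phi'+\rho/2+C$. So for some deterministic $K\le Ck\log N$,
$$\mathbb E\,\Psi(\Phi')\le\mathbb E\,\Psi(\phi'+K).\tag{18}$$
Taking $\Psi(x)=x$ and using (15) proves the comparison of means.

For the tails, let $\Psi_0$ be the distribution function with density proportional to $\min\{e^{\beta x},e^{-x}\}$. It is admissible in (18), and it satisfies $\Psi_0(1)\ge1/2$ and $\Psi_0(-1)\le e^{-\beta}$. Taking $\Psi(x)=\Psi_0(x-z-K-1)$ gives, for every $z$,
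$$\tfrac12\Pr(\Phi'>z+K+2)\le\Pr(\phi'>z)+e^{-\beta}.$$
Combining this with (15),
$$\Pr(\Phi>z+K+20)\le2\Pr(\phi>z)+2e^{-N^3}+3e^{-2N^2}\le2\Pr(\phi>z)+e^{-N}.\qquad∎$$

## E Min-Max Problems

**Proof of Theorem 2.** Let $S_t$ be the common value of $|U|$ on $\mathcal U_t$. We have
$$\|HW_tS_t\|_{nuc}=\max_\Omega\,\langle S_t,\Omega HW_t\rangle,$$
where $\Omega$ ranges over the $k\times k$ orthogonal or unitary group. This term does not depend on $U\in\mathcal U_t$, so
$$\phi_+=\max_\Omega\,\phi_0(G,\Omega H).$$
Each variable on the right has the law of $\phi_0$, which is $\sqrt2$-Lipschitz in $(G,H)$.

Take a $1/N$-net of the group, of size $M$ with $\log M\le Ck^2\log N$, and let $Y$ be the maximum over the net. Then $\phi_+\le Y+\|H\|_F/N$ and $\mathbb EY\le\mathbb E\phi_0+2\sqrt{\log M}$. Corollary 1 now gives the comparison of means.

The tail comparison is trivial if $\Pr(\phi_0>z)>1/2$. Otherwise, (6) and a union bound give
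$$\Pr\big(Y>z+2\sqrt{\log M}\big)\le\Pr(\phi_0>z).$$
Also $\Pr(\|H\|_F>4N)\le e^{-2N}$. Apply Corollary 1 with $2N$ in place of $N$, and use $3e^{-2N}\le e^{-N}$. ∎

**Proof of Theorem 3.** By padding with zero rows, it suffices to treat $n=d=k$. Fix $\varepsilon>0$. Index the problem by matrices $A$ with $A^*=-A$ and $\|A\|_{op}\le\varepsilon$. Take
$$W_A=e^A,\qquad\mathcal U_A=\{e^{-A}/\sqrt k\},\qquad\psi=0.$$
Then
$$\Phi=\frac1{\sqrt k}\max_A\,\langle e^{-2A},Z\rangle,\qquad\phi_0=\frac1{\sqrt k}\max_A\,\langle e^{-A},G+H\rangle.$$

Let $Z_-=(Z-Z^*)/2$ and $m=\mathbb E\|Z_-\|_{nuc}/\sqrt k$, so that $\mathbb E\max_A\langle A,Z\rangle/\sqrt k=\varepsilon m$. Whenever $X^*=-X$, we have $\|e^X-I-X\|_F\le\sqrt k\,\|X\|_{op}^2/2$. Since $\mathbb E\|Z\|_F\le\sqrt2k$ and $G+H$ has the law of $\sqrt2Z$,
$$\mathbb E\Phi\ge2\varepsilon m-2\sqrt2\,\varepsilon^2k,\qquad\mathbb E\phi_0\le\sqrt2\,\varepsilon m+\varepsilon^2k.$$

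By Cauchy–Schwarz, $(\mathbb E\|Z_-\|_F)^2\le\mathbb E\|Z_-\|_{nuc}\,\mathbb E\|Z_-\|_{op}$. For $k\ge2$, we have $\mathbb E\|Z_-\|_F\ge ck$ and $\mathbb E\|Z_-\|_{op}\le C\sqrt k$, so $m\ge ck$. The gap is at least $(2-\sqrt2)\varepsilon m-4\varepsilon^2k$. A small absolute constant $\varepsilon$ completes the proof. ∎

## F Networks and Projection Pursuit

**Proof of Theorem 4.** Condition on $(x_i^\parallel,y_i)_{i\le n}$, and write the matrix with rows $x_i^\perp$ as $Z\Sigma^{1/2}$. Put $s=\sup_{\|w\|\le1}\|\Sigma^{1/2}w\|_2$.

For each $\theta$, let $D_\theta$ be diagonal with entries $D_j=s\sqrt{B\|w_j\|/a_j}$. Let $\widetilde W_\theta$ have columns $\Sigma^{1/2}w_j/D_j$, with a zero column when $w_j=0$. By (4),
$$\widetilde W_\theta D_\theta=\Sigma^{1/2}W_\theta,\qquad\|\widetilde W_\theta\|_F\le1,\qquad\sum_ja_j^2D_j^2\le s^2B^2.$$

For $V\in\mathbb R^{n\times k}$ with rows $V_i$, define
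$$h_\theta(V)=\Big(\sum_i\ell_\theta(W_\theta^\top x_i^\parallel+V_i,\,y_i)\Big)^{1/2}.$$
Minkowski's inequality gives
$$|h_\theta(V)-h_\theta(V')|\le\sum_ja_j\|(V-V')e_j\|_2.\tag{19}$$
Hence
$$f_\theta(V)=\frac{\sqrt{n(1-\epsilon)L(\theta)}-h_\theta(VD_\theta)}{sB}$$
is $1$-Lipschitz. Apply the tail bound of Theorem 1 to $(\widetilde W_\theta,f_\theta)$, and then remove the conditioning. If $\sup_\theta f_\theta(0)=\infty$, then $\phi=\infty$ and that tail bound holds trivially. The primary value is
$$\Phi=\frac{\sqrt n}{sB}\sup_\theta\Big(\sqrt{(1-\epsilon)L(\theta)}-\sqrt{\hat L(\theta)}\Big).$$

The matrix $M=|\widetilde W_\theta|D_\theta$ satisfies $M^\top M=W_\theta^\top\Sigma W_\theta$. On the event (5), with $g_i$ the rows of $G$, we therefore have $f_\theta(G|\widetilde W_\theta|)\le0$ for all $\theta$. Then (19) gives
$$\phi\le\sup_\theta\frac1{sB}\sum_ja_j\|H\Sigma^{1/2}w_j\|_2\le\frac1s\sup_{\|w\|\le1}\|H\Sigma^{1/2}w\|_2.$$
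By (7) and concentration, $\phi\le\sqrt r+\sqrt k+\sqrt{2\log(1/\delta)}$ with probability at least $1-2\delta$. So $\Phi$ exceeds this value plus $Ck\log N$ with probability at most $4\delta+e^{-N}\le5\delta$. Multiply by $sB/\sqrt n$ and use $s\sqrt r=\mathbb E\|x^\perp\|_*$. ∎

**Proof of Theorem 5.** For $V\in\mathbb R^{n\times k}$, let $\mu_V$ be the empirical law of its rows. The function
$$f(V)=\sqrt n\inf_{P\in\mathcal B_b}\mathsf W_2(\mu_V,P)$$
is $1$-Lipschitz. By (7) and concentration, with probability at least $1-2\delta$,
$$\|H\|_{op}\le b\sqrt n,\qquad\mathsf W_2(\mu_G,\gamma_k)\le\mathbb E\,\mathsf W_2(\hat\gamma_k,\gamma_k)+u/\sqrt n.$$

On this event, fix $W$ and $O$, and put $E=OHW$. Then $E^\top E/n\preceq b^2I$. Couple a uniform index $i$ with $g\sim\gamma_k$ so that $(G_i,g)$ is an optimal coupling of $\mu_G$ and $\gamma_k$. The law of $g+E_i$ belongs to $\mathcal B_b$, and its distance from $\mu_{G+E}$ is at most $\mathsf W_2(\mu_G,\gamma_k)$. Thus $\phi\le\sqrt n\,\mathsf W_2(\mu_G,\gamma_k)$, and Theorem 1 gives the finite-sample statement.

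Now fix $k$, let $n/d\to\alpha$, and take $\delta=1/n$. The bound tends to zero, and $b=b_n\to1/\sqrt\alpha$. Every $P\in\mathscr F_{k,\alpha}$ is therefore a weak limit of laws $P_n\in\mathcal B_{b_n}$. The associated couplings with $\gamma_k$ are tight, so a subsequence converges to a coupling $(v,g)$ of $P$ and $\gamma_k$. By lower semicontinuity, $\mathbb E\langle e,v-g\rangle^2\le1/\alpha$ for every unit vector $e$. Hence $P\in\mathcal B_{1/\sqrt\alpha}$. ∎
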